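# Approximate Solution of Programs with Many Constraints on Sums and Products of Positive Fractional Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quasiconvex function is minimized over a compact convex set subject to posynomial inequalities in $p$ positive fractional functions, where $p$ is not fixed. An $\varepsilon$-solution must satisfy the inequalities after each fractional function is divided by $e^\varepsilon$. We attach to the inequalities an integer $k$, their trade-off dimension, and find an $\varepsilon$-solution with at most $\sum_{j\le k}\binom pj(R/\varepsilon+1)^j$ quasiconvex subproblems, where $R$ is the logarithmic range of the functions. If the denominators are unrestricted, the exponent $k$ is optimal for every system of inequalities. Assuming FPT $\ne$ W[1], a recursively enumerable class of systems admits a fully polynomial scheme, for affine fractional functions over polytopes, if and only if $k$ is bounded on the class. For product constraints $r_i(x)s_j(x)\le c_{ij}$, the number $k$ is the tropical rank of the matrix $(\log c_{ij})$.

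**Key words:** Fractional programming, multiplicative constraints, global optimization, approximation scheme, tropical rank.

## 1. Introduction

The cost of a global optimization method depends above all on the dimension of the space in which it branches. It is therefore natural to ask how small this dimension can be made for a given nonconvex structure.

Muu, Tam and Schaible [17] showed that one dimension is enough when a product of two affine fractional functions occurs in the objective or in a single constraint. In their motivating model the constraint compares a domestic and a foreign profit rate. A model with many sectors has many rates and many such comparisons. The question is then which systems of constraints remain tractable.

Two extreme cases are well understood. The maximum of any number of ratios is quasiconvex and can be minimized efficiently [5]. For the sum or product of a *fixed* number of positive ratios, fully polynomial approximation schemes were given by Depetrini and Locatelli [6], and by Mittal and Schulz [16] for more general functions of fixed rank. These schemes use grids, as in Papadimitriou and Yannakakis [18], whose size is exponential in the number of functions. Kuno, Konno and Irie [13] treat several multiplicative constraints by branch and bound. Some tolerance is unavoidable, since Matsui [15] proved NP-hardness for one product of two affine functions.

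We answer the question for all systems of posynomial inequalities in positive ratios, with no restriction on the number of ratios or inequalities. The answer is given by one integer $k$ that depends only on the system.

In Section 2 we show that it suffices to branch on $k$ ratios at a time. The choice of these ratios varies during the search, and the algorithm need not know $k$. In Section 3 we show that the exponent $k$ is optimal for each system when the denominators are unrestricted. We also show, assuming FPT $\ne$ W[1], that a recursively enumerable class of systems has a fully polynomial scheme exactly when $k$ is bounded on it. Section 4 concerns the constraints of [17]. There $k$ is a tropical rank, and the running time exponent is optimal for matrices of rank $k$ under the strong exponential time hypothesis. For classes closed under submatrices, we also determine when polynomially many subproblems suffice at each fixed accuracy.

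The closest predecessor of our counting argument is due to Eppstein and Löffler [9]. They showed that a polyhedron with $n$ facets whose bounded faces have dimension at most $k$ has $O(n^k)$ vertices. Our search through small sets of binding constraints follows an idea of Matoušek [14]. The form of Theorem 3 is modelled on Grohe [10], and both reductions force a variance to vanish, as in [15]. The paper is theoretical and reports no numerical experiments.

## 2. An Algorithm for Programs with Many Constraints on Fractional Functions

Let $D\subset\mathbb R^n$ be nonempty, compact and convex. Let $f,r_1,\dots,r_p$ be continuous and quasiconvex on $D$, with $r_i>0$. The main example is that of affine fractional functions with positive denominators. Writing $\log r(x)=(\log r_1(x),\dots,\log r_p(x))$, we study

$$\min\{f(x): x\in D,\ \log r(x)\in K\}.\tag{Q}$$

Throughout, $K\subseteq\mathbb R^p$ is nonempty, closed, convex and *downward closed*: $y\in K$ and $y'\le y$ imply $y'\in K$.

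A posynomial here means a polynomial with positive coefficients. A system of posynomial inequalities $\Phi_e(r(x))\le1$ that has a positive solution gives such a set $K$, because $\Phi_e(e^{y_1},\dots,e^{y_p})$ is convex and nondecreasing in $y$. The reciprocal of a positive affine fractional function is again affine fractional, so comparisons of rates are included.

We suppose that each $\log r_i$ takes its values on $D$ in a known interval of length $R$. Let $f_*$ be the optimal value of (Q), with $f_*=+\infty$ if (Q) is infeasible, and let $\mathbf 1=(1,\dots,1)$. A point $x\in D$ is *$\varepsilon$-feasible* if $\log r(x)-\varepsilon\mathbf 1\in K$. It is an *$\varepsilon$-solution* if moreover $f(x)\le f_*$. To *$\varepsilon$-solve* (Q) is to return an $\varepsilon$-solution or to state correctly that (Q) is infeasible.

DEFINITION. For $S\subseteq\{1,\dots,p\}$, let $Z_S\subseteq\mathbb R^S$ consist of the subvectors $y_S$ of all points $y\in K$ that maximize over $K$ some function $\lambda^Ty$ with $\lambda\ge0$ and $\lambda_s>0$ for all $s\in S$. The set $S$ is *free* if it is empty or $Z_S$ has an interior point. The *trade-off dimension* $k(K)$ is the largest size of a free set.

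Thus $k(K)$ counts how many ratios can vary independently while all of them are binding. It is unchanged by translations of $K$. After rescaling the $r_i$ we may therefore assume $0\le\log r_i\le R$ on $D$.

Fix $h\in\mathbb R^p$. For $z\in(\mathbb R\cup\{-\infty\})^p$ put $K(z)=\{y\in K:y\ge z\}$. If this set is nonempty, let $y(z)$ be its point nearest to $h$ in the Euclidean norm, and let $d(z)=\|y(z)-h\|$. The *support* of $z$ is the set of indices of its finite entries. Let $z^s$ denote $z$ with entry $s$ replaced by $-\infty$. Local minima of convex programs are global, so

$$y_s(z)>z_s\quad\Longrightarrow\quad d(z^s)=d(z).\tag{1}$$

We call $z$ *reduced* if $K(z)\neq\emptyset$ and $d(z^s)<d(z)$ for every $s$ in its support. To *reduce* $z$ is to pass once through the support, replacing the current $z$ by $z^s$ whenever $d(z^s)=d(z)$. The result is reduced and has the same $y(z)$.

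The algorithm rests on the following fact.

LEMMA 1. *If $z$ is reduced and $z_i<h_i$ for all $i$, then the support of $z$ is free. In particular, it has at most $k(K)$ elements.*

*Proof.* Let the support $S$ be nonempty. For $\eta>0$ we have $d(z-\eta\mathbf 1)\le d(z)$. The points $y(z-\eta\mathbf 1)$ are therefore bounded, and their limit points as $\eta\downarrow0$ lie in $K(z)$. Hence $d(z-\eta\mathbf 1)\to d(z)$, and we can fix $\eta>0$ with

$$d(z-\eta\mathbf 1)>\max_{s\in S}d(z^s).$$

Take any $w$ with support $S$ and $z_s-\eta<w_s<z_s$ for $s\in S$. Then

$$d(w)\ge d(z-\eta\mathbf 1)>d(z^s)\ge d(w^s)\qquad(s\in S).$$

By (1), the point $y=y(w)$ satisfies $y_S=w_S$.

The point $y(z)\in K$ satisfies the lower bounds $w$ strictly. Hence there is a Lagrange multiplier $\mu\ge0$, supported on $S$, such that $y$ minimizes $\frac12\|v-h\|^2-\mu^Tv$ over $v\in K$. It follows that $y$ maximizes $\lambda^Tv$ over $K$, where $\lambda=h-y+\mu$. Since $K$ is downward closed, $\lambda\ge0$. For $s\in S$ we have $\lambda_s\ge h_s-w_s>0$. Thus $w_S\in Z_S$, and $Z_S$ contains an open box. ∎

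ALGORITHM 1

*Initialization.* Put $Q=\lfloor R/\varepsilon\rfloor+1$, $G=\{0,\varepsilon,\dots,(Q-1)\varepsilon\}$ and $h=Q\varepsilon\mathbf 1$. Create a list containing the single unprocessed vector $(-\infty,\dots,-\infty)$.

*Iteration.*

(a) If every listed vector has been processed, stop. Return the best point found, or declare (Q) infeasible if none was found.

(b) Otherwise choose an unprocessed $z$ and solve

$$\min\{f(x):x\in D,\ r_i(x)\le e^{y_i(z)+\varepsilon}\ (i=1,\dots,p)\}.\tag{2}$$

(c) For each $i$ with $y_i(z)<\max G$, form $z'$ from $z$ by replacing entry $i$ with the least element of $G$ that exceeds $y_i(z)$. If $K(z')\ne\emptyset$, reduce $z'$ and add the result to the list unless it is already there.

(d) Mark $z$ as processed and return to (a).

REMARKS. (1) For affine fractional functions on a polytope, (2) is a linear fractional program and hence reduces to a linear program [4]. Step (c) involves only $K$ and needs at most $p(k(K)+2)$ nearest point computations.

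(2) Always $k(K)\le p-1$, since $Z_{\{1,\dots,p\}}$ lies in the boundary of $K$. Equality holds for a bound on the sum or product of all the ratios. A bound on their maximum gives $k=0$, and a single product of two positive ratios gives $k=1$.

(3) A bound on the sum or product of the $j$ largest ratios gives $k\le j-1$, whatever $p$ is. Indeed, a binding ratio equals one of the $j$ largest values, and these satisfy one equation.

(4) An objective that is a maximum of posynomials in the ratios can be treated by adding a level constraint and bisecting on the level. The relevant dimension is then the largest one among the level systems.

THEOREM 1. *Algorithm 1 $\varepsilon$-solves (Q). With $k=k(K)$, the number of subproblems (2) is at most*

$$\sum_{j=0}^k\binom pjQ^j.$$

*For $k\ge1$ this is at most $(epQ/k)^k$.*

*Proof.* Every listed vector is reduced and has entries in $G\cup\{-\infty\}$. Lemma 1 gives the bound on their number. Every point feasible for (2) is $\varepsilon$-feasible, because $y(z)\in K$.

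Suppose that (Q) has an optimal solution $x^*$. Round each entry of $\log r(x^*)$ down to $G$, obtaining $g\in K$. Among the listed vectors $z\le g$, which include the initial one, choose one with the largest $d(z)$.

Suppose that $y_i(z)<g_i$ for some $i$. The vector $z'$ formed in (c) then satisfies $z\le z'\le g$. Thus $K(z')$ contains $g$, is contained in $K(z)$, and excludes $y(z)$. Hence $d(z')>d(z)$. Reducing $z'$ preserves both $d(z')$ and the inequality $z'\le g$, which contradicts the choice of $z$.

Therefore $y(z)\ge g\ge\log r(x^*)-\varepsilon\mathbf 1$. So $x^*$ is feasible for (2), and the returned point has value at most $f_*$. ∎

## 3. Lower Bounds and the Characterization of Tractable Systems

We first count subproblems. A *method* knows $K$, $f$ and the $r_i$, but learns about $D$ only through subproblems. In each one it names an arbitrary quasiconvex function $F$, with values in $\mathbb R\cup\{+\infty\}$, that attains its minimum on $D$, and it receives a minimizer. Subproblem (2) is of this kind. A method may be randomized and must succeed with probability at least $2/3$. We write $y\vee y'$ for the coordinatewise maximum.

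LEMMA 2. *Let $y^1,\dots,y^N\in K$, $N\ge2$, satisfy*

$$(y^l\vee y^{l'})-2\varepsilon\mathbf 1\notin K\qquad(l\ne l').\tag{3}$$

*Then any method that $\varepsilon$-solves (Q) needs at least $N/3$ subproblems in the worst case. This holds with $f=0$, polytopes $D$, and affine fractional $r_i$ satisfying $\min_ly_i^l\le\log r_i\le\max_ly_i^l$.*

*Proof.* Put $\kappa=\varepsilon^{-1}\log(2N)$. On the unit simplex $\Delta\subset\mathbb R^N$ define

$$r_i(x)=\frac{\sum_lx_le^{(\kappa+1)y_i^l}}{\sum_lx_le^{\kappa y_i^l}}.$$

This is a weighted mean of the numbers $e^{y^l_i}$. By Jensen's inequality, for every $l$,

$$r_i(x)\ge\Big(\sum_{l'}x_{l'}e^{\kappa y_i^{l'}}\Big)^{1/\kappa}\ge x_l^{1/\kappa}e^{y_i^l}.$$

Let $D_0=\{x\in\Delta:x_l\le\frac12\text{ for all }l\}$. Each $x\in D_0$ has two coordinates $x_l,x_{l'}\ge1/(2N)$, so $\log r(x)\ge(y^l\vee y^{l'})-\varepsilon\mathbf 1$. By (3), $D_0$ has no $\varepsilon$-feasible point. Let $D_j$ be obtained from $D_0$ by omitting the bound $x_j\le\frac12$. It contains the $j$th unit vector, which is feasible for (Q).

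For a quasiconvex $F$, at most one $D_j$ contains a point with $F<\min_{D_0}F$. Indeed, such points $x\in D_j$ and $x'\in D_{j'}$, $j\neq j'$, would satisfy $x_j>\frac12>x'_j$. The segment between them has a point whose $j$th coordinate is $\frac12$. This point lies in $D_0$, contradicting quasiconvexity.

Answer each subproblem on $D_j$ as on $D_0$ whenever that answer is valid. A run with at most $T$ subproblems on $D_0$ is then repeated on $D_j$ for all but at most $T$ indices $j$. On $D_0$ the method declares infeasibility with probability at least $2/3$. On some $D_j$ it therefore does so with probability at least $2/3-T/N$. Hence $T\ge N/3$. ∎

THEOREM 2. *The following bounds hold for affine fractional functions over polytopes, with arbitrary positive denominators.*

*(i) For every $K$ with $k=k(K)\ge1$ there are $R,c>0$ such that, for all small $\varepsilon$, every method needs at least $c\,\varepsilon^{-k}$ subproblems.*

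*(ii) If $p/k$ is an integer at least 2 and $R\ge10\varepsilon$, there is a system of trade-off dimension $k$ in $p$ ratios that needs at least $\frac13\big(\frac pk\lfloor R/(10\varepsilon)\rfloor\big)^k$ subproblems.*

*Proof.* (i) Let $S$ be free with $|S|=k$. For an integer $M\ge 1$, let $Y_M$ be the set of points of $K\cap[-M,M]^p$ that maximize over $K$ some $\lambda^Ty$ with $\lambda\in[0,M]^p$ and $\lambda_s\ge1$ on $S$. These sets are compact, and their projections to $\mathbb R^S$ cover $Z_S$. By Baire's theorem, one of the projections contains a cube. Fix this $M$.

Let $y,y'\in Y_M$, let $\lambda$ belong to $y$, and suppose $(y\vee y')-2\varepsilon\mathbf 1\in K$. For $s\in S$,

$$y'_s-y_s\le\lambda^T\big((y\vee y')-y\big)\le2\varepsilon\lambda^T\mathbf 1\le2pM\varepsilon.$$

The same holds with $y$ and $y'$ exchanged. Points of $Y_M$ lying over a grid of mesh $3pM\varepsilon$ in the cube therefore satisfy (3). Apply Lemma 2, with $R=2M$.

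(ii) Divide the indices into $k$ equal blocks, and require $y_i+y_j\le R$ for distinct $i,j$ in the same block. Within a block, each coordinate in a tight constraint equals $t$ or $R-t$, where $t$ is the largest coordinate of the block. So a free set has at most one index in each block. One index from each block does form a free set, and thus $k(K)=k$.

In each block give one coordinate a value $t=R/2+5m\varepsilon$, where $m$ is an integer with $1\le m\le R/(10\varepsilon)$, and give the others the value $R-t$. These points lie in $K\cap[0,R]^p$. The maximum of two distinct ones violates a constraint by at least $5\varepsilon$, so (3) holds. Apply Lemma 2. ∎

By (ii), the bound of Theorem 1 is sharp in $p$, $R$ and $\varepsilon$ together, up to a factor $2^{O(k)}$. The denominators in Lemma 2 vary widely, however. Theorem 2 does not exclude a smaller exponent in a bound that also depends on their range. The negative part of the next theorem holds even for nearly constant denominators.

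Let $\mathcal C$ be a class of posynomial systems, each having a positive solution, with rational coefficients and exponents written in unary. An *instance over $\mathcal C$* consists of a system in $\mathcal C$, a polytope $D$ given by rational inequalities, and rational affine fractional functions $f,r_i$. All denominators and all $r_i$ are positive on $D$. Let $L$ be the length of the instance and let $0<\varepsilon\le1$. A *fully polynomial scheme* $\varepsilon$-solves every instance in time polynomial in $L$ and $1/\varepsilon$.

The hypothesis FPT $\ne$ W[1] says that the existence of a $k$-clique in a graph with $N$ vertices cannot be decided in time $\varphi(k)N^{O(1)}$ with $\varphi$ computable.

THEOREM 3. *(i) If the trade-off dimension is at most $k$ on $\mathcal C$, then $\mathcal C$ has a fully polynomial scheme. Its running time is $\varepsilon^{-k}\,\mathrm{poly}(L,\log(1/\varepsilon))$, where the polynomial depends on $k$.*

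*(ii) If $\mathcal C$ is recursively enumerable, the trade-off dimension is unbounded on $\mathcal C$, and FPT $\ne$ W[1], then $\mathcal C$ has no fully polynomial scheme. This remains true for $f=0$ and denominators with values in $[\frac12,2]$.*

*Proof.* (i) We replace the search by an enumeration that tolerates rounding errors. By linear programming, find an integer $b$, polynomial in $L$, with $2^{-b}\le r_i\le2^b$ on $D$. Put $m=\lceil3/\varepsilon\rceil$. Let $G$ consist of the logarithms of the numbers $2^a(1+j/m)$ for integers $|a|\le b$ and $0\le j<m$. Consecutive elements of $G$ differ by at most $\varepsilon/3$. Put $g_0=\min G$ and $h=(b+1)\mathbf 1$.

Enumerate all $S$ with $|S|\le k$ and all $z_S\in G^S$. Keep a pair if the vector equal to $z_S$ on $S$ and to $g_0$ elsewhere belongs to $K$. This is an exact rational test. For a retained pair, let $\hat y$ be the point nearest to $h$ in

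$$B=\{y\in K:\ y_S=z_S,\ \ g_0-2\le y_i\le h_i\ (i\notin S)\}.$$

In the coordinates outside $S$, the set $B$ contains a known cube of side 2. It has a polynomial time weak membership test: round the numbers $e^{y_i}$, $i\notin S$, down to rationals and evaluate the posynomials. A convex function can be minimized approximately over such a body in time polynomial in its description and the logarithm of the inverse error [11, Section 4.3].

By strong convexity we can thus approximate $\hat y$ itself, and compute rationals $\beta_i$ with

$$\hat y_i+\varepsilon/3\le\log\beta_i\le\hat y_i+\varepsilon.$$

Minimize $f$ over $\{x\in D:r(x)\le\beta\}$. Return the best point over all pairs, or declare infeasibility if there is none. Every point found is $\varepsilon$-feasible, and the running time is as stated.

If $x^*$ is optimal for (Q), round $\log r(x^*)$ down to $g\in G^p$ and reduce $g$ to a vector $z$ with support $S$. Lemma 1 gives $|S|\le k$, and the pair $(S,z_S)$ is retained. We have $y(z)=y(g)\ge g$, and $y_S(z)=z_S$ by (1). Also $y(z)\le h$, since lowering a coordinate to $h_i$ would otherwise give a nearer point of $K(z)$. Hence $y(z)\in B\subseteq K(z)$, so $\hat y=y(z)$ and $r(x^*)\le\beta$.

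(ii) Let $k\ge2$. For a system with set $K$, write $U=\{u>0:\log u\in K\}$. This set is semialgebraic.

*Step 1: a local model.* We claim that if $k(K)\ge k$, then there are $u\in U$, $\lambda\ge0$, vectors $M_1,\dots,M_p\in\mathbb R^k$ and $C>0$ such that

$$\sum_i\lambda_iM_i=0,\qquad\sum_i\lambda_iM_iM_i^T=I,\tag{4}$$

$$\big(u_i(1+\theta_i)\big)_i\in U,\ \ \|\theta\|_\infty\le\tfrac12\quad\Longrightarrow\quad\sum_i\lambda_i\theta_i\le\sum_i\lambda_i\theta_i^2,\tag{5}$$

$$\|\tau\|\le1/C\quad\Longrightarrow\quad\big(u_i(1+M_i^T\tau-C\|\tau\|^2)\big)_i\in U.\tag{6}$$

Let $S$ be free with $|S|\ge k$. If $\log u$ maximizes $\lambda^Ty$ over $K$, then (5) holds, because $\log(1+t)\ge t-t^2$ for $|t|\le\frac12$. The pairs $(u,\lambda)$ with $u\in U$, $\lambda\ge0$, $\lambda_S>0$ and (5) thus form a semialgebraic set whose projection to $u_S$ has an interior point. This projection has a semialgebraic section, which is of class $C^2$ on some open ball [8].

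Let $(u,\lambda)$ be the value of the section at the centre of the ball. Varying $k$ of the coordinates in $S$ gives a $C^2$ map $\tau\mapsto u(\tau)\in U$ with $u(0)=u$. Put $M_i=\nabla u_i(0)/u_i$. Substituting $u(\tau)$ in (5) and letting $\tau\to0$ gives $\sum_i\lambda_iM_i=0$. The vectors $M_s$, $s\in S$, span $\mathbb R^k$, so $\sum_i\lambda_iM_iM_i^T$ is positive definite. A linear change of $\tau$ makes it the identity. Taylor's theorem and downward closedness give (6) for large $C$. This proves the claim.

The existence of data satisfying (4)–(6) is a first-order sentence over the reals. It can be decided, and algebraic data can be computed when they exist [3]. By enumerating $\mathcal C$ we find a system and such data in a time depending only on $k$. All implied constants below are computable from $k$.

*Step 2: the instance.* Take a graph on $\{1,\dots,N\}$ with at least one edge. By adding isolated vertices we may assume that $N$ is large in terms of $k$.

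A point of $D$ consists of probability distributions $x^a$ on the vertices, for $1\le a\le k$, and $x^{ab}$ on the ordered pairs of adjacent vertices, for $a<b$. We require $x^{ab}$ to have marginals $x^a$ and $x^b$. Define a vector $m$ and a symmetric matrix $W$, both linear in $x$, by

$$m_a=\sum_vx^a_v\frac vN,\qquad W_{aa}=\sum_vx_v^a\frac{v^2}{N^2},\qquad W_{ab}=\sum_{v,w}x^{ab}_{vw}\frac{vw}{N^2}.$$

Let $\Gamma=W-mm^T$. Its entries lie in $[-1,1]$, and $\Gamma_{aa}\ge0$ is the variance of $v/N$ under $x^a$. Put $\eta=N^{-3}$, $\varepsilon=\eta^4$, and

$$\psi_i(x)=\frac{M_i^Tm+\eta M_i^TWM_i}{1+\eta M_i^Tm}=M_i^Tm+\eta\,\frac{M_i^T\Gamma M_i}{1+\eta M_i^Tm}.$$

By (4),

$$\sum_i\lambda_i\psi_i(x)=\eta\operatorname{tr}\Gamma+O(\eta^2).\tag{7}$$

The function $u_i\big(1+\eta^2\psi_i(x)-(Ck+1)\eta^4\big)$ is affine fractional. Obtain $r_i$ from it by rounding its coefficients to rationals of $O(\log N)$ bits, with an error at most $u_i\eta^4$ on $D$. For large $N$, the $r_i$ are positive and their denominators lie in $[\frac12,2]$.

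*Step 3: correctness.* A $k$-clique gives a point of $D$ whose distributions are point masses. There $\Gamma=0$. Since $\|m\|^2\le k$, (6) with $\tau=\eta^2m$ shows that this point is feasible.

Conversely, let $x$ be $\varepsilon$-feasible. Then $e^{-\varepsilon}r_i(x)=u_i(1+\theta_i)$ with $\theta_i=\eta^2\psi_i(x)+O(\eta^4)$. From (5) and (7) we get $\eta^3\operatorname{tr}\Gamma=O(\eta^4)$, so $\Gamma_{aa}=O(N^{-3})$ for every $a$.

Let $v_a/N$ be nearest to $m_a$ among the numbers $v/N$. All the others are at distance at least $1/(2N)$ from $m_a$. Hence $x^a$ gives the vertices other than $v_a$ a total mass at most $4N^2\Gamma_{aa}<\frac12$. It follows that $x^{ab}$ gives positive mass to $(v_a,v_b)$ for all $a<b$. So $v_1,\dots,v_k$ form a clique.

A fully polynomial scheme thus returns a point exactly when a $k$-clique exists. It would decide this in time $\varphi(k)N^{O(1)}$. ∎

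## 4. Programs with Many Constraints Defined by Products of Two Fractional Functions

We now take two families $r_1,\dots,r_p$ and $s_1,\dots,s_q$ of positive ratios and the constraints

$$r_i(x)s_j(x)\le c_{ij}\qquad(i=1,\dots,p;\ j=1,\dots,q).\tag{8}$$

Here $c_{ij}>0$, and $c_{ij}=+\infty$ marks an absent constraint. Taking $r_i$ to be a foreign profit rate and $s_j$ the reciprocal of a domestic one gives the model of [17] with many sectors. With $A=(a_{ij})=(\log c_{ij})$, the set $K$ is

$$K_A=\{(y,y')\in\mathbb R^{p+q}:y_i+y'_j\le a_{ij}\text{ for all }i,j\}.$$

A square matrix is *tropically nonsingular* if $\min_\pi\sum_ia_{i\pi(i)}$ is finite and is attained by exactly one permutation $\pi$. The *tropical rank* of $A$ is the largest order of a tropically nonsingular submatrix. Part (i) below is a form of the dimension formula of Develin, Santos and Sturmfels [7]. We include a proof, since infinite entries are allowed.

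We use the strong exponential time hypothesis (SETH) [12] only through the following consequence. For no $\delta>0$ can satisfiability of CNF formulas in $N$ variables be decided in time $2^{(1-\delta)N}$ times a polynomial in the formula length.

THEOREM 4. *(i) The trade-off dimension of $K_A$ is the tropical rank of $A$. Hence, if FPT $\ne$ W[1], a recursively enumerable class of systems (8) has a fully polynomial scheme if and only if its tropical rank is bounded.*

*(ii) Assume SETH, and let $k\ge1$ and $0<\delta<1$. No algorithm $\varepsilon$-solves all instances of tropical rank $k$ in time $\varepsilon^{-(k-\delta)}\mathrm{poly}(L)$.*

*Proof.* (i) Suppose that the leading $k\times k$ submatrix is nonsingular, with the identity as its optimal permutation. Strict complementarity for the assignment problem gives numbers with

$$y_i+y'_i=a_{ii},\qquad y_i+y'_j<a_{ij}\qquad(i,j\le k,\ i\ne j).$$

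Give all other coordinates large negative values. For small $t\in\mathbb R^k$, replacing $y_i,y_i'$ by $y_i+t_i,\ y_i'-t_i$ gives points of $K_A$ that maximize $\sum_{i\le k}(y_i+y_i')$. So the first $k$ row indices form a free set.

Conversely, let $S$ be free and nonempty. Since $K_A$ has finitely many faces, some face $F$ is the set of maximizers of a vector $\lambda$ with $\lambda_S>0$ and has a projection to $\mathbb R^S$ with an interior point. Form the bipartite graph whose edges are the constraints tight on all of $F$. The vector $\lambda$ is a nonnegative combination of their normals, so every element of $S$ meets an edge.

On $F$, one coordinate in a component of this graph determines all the others in that component. The elements of $S$ therefore lie in distinct components. Choose one edge from each of these components. At a relative interior point of $F$, the submatrix on these edges has zero slack on its diagonal and positive slack elsewhere. It is thus nonsingular of order $|S|$.

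(ii) Divide the variables of a CNF formula into $k$ blocks of $n$ variables, adding dummy variables if necessary. For one block introduce $x_1,\dots,x_n\in[0,1]$ and variables $x_{jl}$ with

$$x_{ll}=x_l,\qquad\max\{0,x_j+x_l-1\}\le x_{jl}\le\min\{x_j,x_l\}.$$

Let $D$ be defined by these conditions for all blocks and by one inequality for each clause, requiring its literals to sum to at least 1. If $D$ is empty, the formula is unsatisfiable. Otherwise put $\eta=2^{-(n+2)n}/(4kn)$, and define for each block

$$T=1+\sum_j2^{-j}x_j,\qquad T_l=x_l+\sum_j2^{-j}x_{jl},$$

$$\rho_l^+=\frac{T_l+\eta T}{x_l+\eta},\qquad\rho_l^-=\frac{T-T_l+\eta T}{1-x_l+\eta}.$$

These $2n$ ratios take values in $[1,2]$. Impose $\rho\cdot(1/\rho')\le1$ for all ratios $\rho,\rho'$ of the same block. The matrix $A$ has $k$ diagonal blocks of zeros and is infinite elsewhere, so its tropical rank is $k$. A satisfying assignment gives a feasible point, since all ratios of a block then equal $T$.

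Conversely, let $x$ be $\varepsilon$-feasible for $\varepsilon=2^{-n-4}$. In one block put

$$v_l=x_l(1-x_l),\qquad V_l=\max_{j\le l}v_j,\qquad V_0=0,\qquad C_l=T_l-x_lT.$$

The number $x_{jl}-x_jx_l=(1-x_l)x_{jl}-x_l(x_j-x_{jl})$ is a difference of two elements of $[0,v_l]$. By symmetry its absolute value is at most $\min\{v_j,v_l\}$. Hence

$$C_l=\sum_j2^{-j}(x_{jl}-x_jx_l)\ge2^{-n}v_l-V_{l-1}.$$

On the other hand,

$$\frac{(1+2\eta)\,C_l}{v_l+\eta+\eta^2}=\rho_l^+-\rho_l^-\le2(e^{2\varepsilon}-1)\le2^{-n-1},$$

so $C_l\le2^{-n-1}(v_l+\eta)$. Together these give $v_l\le\eta+2^{n+1}V_{l-1}$. By induction, $V_n\le2^{(n+2)n}\eta=1/(4kn)$.

Each of the $kn$ variables $x_l$ is therefore within $1/(2kn)$ of 0 or 1. Rounding satisfies every clause, since the literals of a violated clause would sum to at most $\frac12$. The supposed algorithm would decide satisfiability in time $2^{(1-\delta/k)kn}$ times a polynomial. ∎

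REMARK. The number of constraints says little about the difficulty. The system $r_is_j\le1$ for all $i,j$ has rank 1. With $p=q\ge2$, the same inequalities for $i\ne j$ have rank 2. The inequalities for $j\le i$ have rank $p$, so they admit no fully polynomial scheme unless FPT = W[1].

When the rank is unbounded, polynomially many subproblems may still suffice for each fixed $\varepsilon$. For $\gamma>0$ let $\operatorname{rank}_\gamma A$ be the largest $t$ for which there are rows $i_l$, columns $j_l$ and real numbers $\alpha_l,\beta_l$ $(l=1,\dots,t)$ with

$$a_{i_lj_l}\le\alpha_l+\beta_l,\qquad a_{i_lj_{l'}}\ge\alpha_l+\beta_{l'}+\gamma\quad(l\ne l').\tag{9}$$

These conditions force the rows, and also the columns, to be distinct. This is a scale-sensitive dimension in the spirit of [1]. The next theorem is a continuous analogue of the fact that graphs without large induced matchings have polynomially many maximal independent sets [2].

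THEOREM 5. *(i) If $\operatorname{rank}_{\varepsilon/3}A\le t$, then (Q) with the constraints (8) can be $\varepsilon$-solved with at most $\big(1+q(3R/\varepsilon+1)\big)^{t(t+1)^2}$ subproblems.*

*(ii) If $\operatorname{rank}_{5\varepsilon}A=t\ge1$ and the denominators are unrestricted, every method needs at least $2^t/3$ subproblems, even for $R=5\varepsilon$.*

*Consequently, for a class of matrices closed under taking submatrices, a number of subproblems polynomial in $p,q,R$ suffices for each fixed $\varepsilon$ if and only if $\operatorname{rank}_\gamma$ is bounded on the class for each $\gamma>0$.*

*Proof.* (i) Put $\gamma=\varepsilon/3$. Enumerate all sets $J$ of at most $t(t+1)^2$ columns and all multiples $g_j\in[0,R]$ of $\gamma$, $j\in J$. For each choice put

$$\hat y_i=\min\Big\{R,\ \min_{j\in J}(a_{ij}-g_j)\Big\},\qquad\hat y'_j=\min\Big\{R,\ \min_i(a_{ij}-\hat y_i)\Big\}.$$

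Then $(\hat y,\hat y')\in K_A$. Solve (2) with this vector in place of $y(z)$. It remains to show that an optimal $x^*$ is feasible for one of these subproblems.

Raise $(\log r(x^*),\log s(x^*))$ to a maximal point $(y,y')$ of $K_A\cap[0,R]^{p+q}$. Put $\sigma_{ij}=a_{ij}-y_i-y'_j\ge0$ and $I=\{i:y_i<R\}$. Each $i\in I$ has a column $j(i)$ with $\sigma_{ij(i)}=0$. Call $J$ *sufficient* if every $i\in I$ has some $j\in J$ with $\sigma_{ij}<2\gamma$.

If $J$ is sufficient and $g_j$ is $y'_j$ rounded down, then $y\le\hat y\le y+3\gamma\mathbf 1$. Hence $\hat y'\ge y'-3\gamma\mathbf 1$, and $x^*$ is feasible for the subproblem. So we need only find a small sufficient set, and we may assume $I\neq\emptyset$.

Put $\eta=(t+1)^{-2}$. There is a distribution $\nu$ on the columns such that

$$\nu\{j:\sigma_{ij}<\gamma\}\ge\eta\qquad(i\in I).$$

Otherwise the minimax theorem gives a distribution on $I$ under which each set $\{i:\sigma_{ij}<\gamma\}$ has probability less than $\eta$. Draw $i_1,\dots,i_{t+1}$ independently from it, and put $j_l=j(i_l)$. With positive probability $\sigma_{i_lj_{l'}}\ge\gamma$ for all $l\ne l'$. This is (9) with $t+1$ pairs, a contradiction.

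Now suppose that no set of at most $N-1$ columns is sufficient. Draw $j_1,\dots,j_N$ independently from $\nu$. For each $l$ choose $i_l\in I$, as a function of the other $N-1$ columns only, with $\sigma_{i_lj_{l'}}\ge2\gamma$ for all $l'\ne l$. Then $\sigma_{i_lj_l}<\gamma$ with probability at least $\eta$. In some outcome this holds for at least $\eta N$ indices $l$. These satisfy (9) with $\alpha_l=y_{i_l}+\gamma$ and $\beta_l=y'_{j_l}$. Hence $N\le t(t+1)^2$, and a sufficient set of the required size exists.

(ii) Take data satisfying (9) with $\gamma=5\varepsilon$, and lower the $\alpha_l$ until $a_{i_lj_l}=\alpha_l+\beta_l$. For $\omega\in\{0,1\}^t$ put

$$y_{i_l}=\alpha_l+\gamma\omega_l,\qquad y'_{j_l}=\beta_l-\gamma\omega_l,$$

and give all other coordinates fixed large negative values. These $2^t$ points lie in $K_A$, and each coordinate varies by at most $5\varepsilon$. The maximum of two distinct ones violates a constraint by $5\varepsilon$, so Lemma 2 applies.

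Finally, if $\operatorname{rank}_\gamma$ is unbounded on a class closed under submatrices, then for every $t$ the class contains a $t\times t$ matrix with $\operatorname{rank}_\gamma=t$. The last assertion follows from (i), and from (ii) with $\varepsilon=\gamma/5$. ∎
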